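\documentclass[11pt,onecolumn,english]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\def\eps{{\varepsilon}}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Bias of Differentially Private Microdata for Count Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a curator who answers count queries by publishing microdata, that is, a synthetic dataset from which all answers are tabulated. Existing differentially private mechanisms of this kind are biased, and one may hope that a better design would remove the bias in exchange for more variance. We show that it cannot. For the $k$ cells of all $w$-way marginal tables, with any fixed $w\ge2$, the smallest worst-case bias of an $(\eps,\delta)$-differentially private microdata mechanism is $\Theta(\sqrt{k\ln(1/\delta)}/\eps)$ for large datasets and the usual range of $\delta$. This is the order of the entire error of the Gaussian mechanism. For an arbitrary set of $k$ count queries on a universe $\X$, the smallest bias and the smallest total error agree up to a factor $O(\sqrt{\ln|\X|\ln(1/\delta)}\,\ln k)$, and this dependence on $|\X|$ is essentially necessary. The lower bounds place no restriction on variance.
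\end{abstract}

\section{Introduction}

A census is published as a large collection of tables. Its users expect the entries to be non-negative, to add up, and to describe a population that could exist. For the main tables of the 2020 US Census, these expectations were met by adding noise to selected counts, fitting a synthetic population to the noisy values, and tabulating that population \cite{topdown}. Such a synthetic population is called \emph{microdata}. The noise has mean zero, but the fitted counts are biased. This matters when counts determine funding or representation, because random errors tend to cancel across areas and releases, whereas systematic errors accumulate.

Motivated by this application, we ask how small the bias of microdata can be under differential privacy (DP) \cite{dmns,dr}. If the bias were an artifact of adding noise first and enforcing constraints afterwards, it could be removed by designing the mechanism with the constraints built in.

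For one count, this approach succeeds. Sadeghi, Asoodeh and Calmon \cite{sac} impose non-negativity, bounded error and zero bias from the outset, let the noise depend on the true count, and obtain mechanisms that are unbiased at every positive count. They leave the case of several queries as a future direction. Subsequent work quantified the bias of particular constructions, namely projections of Laplace noise \cite{zhu} and post-processed or restricted mechanisms for one query \cite{mm}. Abowd et al.\ \cite{abowd} proved a limitation that holds for all microdata mechanisms: for disjoint counts and their sum, the largest mean squared error must grow by a polylogarithmic factor. When the expected error is measured in a fixed norm, however, microdata cost at most a factor of two, since any answers can be replaced by the nearest dataset (see \cite{barak}). The strong separation known between microdata and plain answers is computational \cite{uv}.

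A separate line of work bounds the total error of private mechanisms by reconstruction and fingerprinting arguments \cite{dn,krsu,ntz,nik,buv,su}. Such bounds cannot by themselves force any bias, because they also apply to the unbiased Gaussian mechanism. Nikolov and Tang \cite{nt} show that unbiased mechanisms must have essentially the variance of the best Gaussian mechanism. This excludes unbiased microdata only for populations smaller than the noise. The trade-off between bias and accuracy in \cite{kamath} concerns unbounded real-valued data, and the sampling bounds in \cite{rsss} concern total variation distance. We are not aware of an earlier result that determines the smallest bias of microdata for marginal tables, or for general queries.

In this paper, we show that this bias is as large as the noise. We measure it by its root mean square over the $k$ queries on a worst-case dataset, and we allow arbitrary variance. Our results can be summarized as follows.
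\begin{itemize}
\item For \emph{every} set of count queries and every bound $N\ge1/\eps$ on the dataset size, the smallest bias is within a factor $O(\sqrt{\ln|\X|\ln(1/\delta)}\ln k)$ of the \emph{total} error obtained by adding Gaussian noise and fitting by least squares (Theorem~\ref{thm:general}). The square root of $\ln|\X|$ cannot be replaced by a smaller power (Proposition~\ref{prop:gap}).
\item For the $w$-way marginal tables of $d$ binary attributes, with $w\ge2$ fixed, the gap is a constant. For every sufficiently large size $n$ and $e^{-d}\le\delta\le n^{-2}$, both quantities are $\Theta(\sqrt{k\ln(1/\delta)}/\eps)$ (Theorem~\ref{thm:marginals}).
\end{itemize}
In contrast, additivity alone forces no bias, and non-negativity alone forces a bias of at most $\lceil1/\eps\rceil$, however many queries are asked (Proposition~\ref{prop:relax}). The polynomial bias comes from requiring the tables to describe one population.

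The proofs start from the observation that the bias depends only on the law of one random synthetic record. A single record can be strongly correlated with a random dataset in two ways. It can resemble a few individuals, which privacy forbids. Or it can resemble many individuals slightly, which takes more information than a record can hold. For marginal tables we combine three existing ideas: the composition of reconstruction with fingerprinting \cite{buv}, the repetition of records \cite{su}, and the use of two-way marginals to check a computation inside each synthetic record \cite{uv}. The main work is to make these checks succeed, with no logarithmic loss, when only the average bias over all cells is controlled.

Notation: We write $[r]=\{1,\dots,r\}$. For a measure $\mu$ on a finite set and a scalar or vector function $\phi$, we write $\mu(\phi)=\sum_u\mu(u)\phi(u)$. We equip $\mathbb R^k$ with the inner product $\langle y,y'\rangle=\frac1k\sum_iy_iy_i'$ and its norm $\|\cdot\|$. Covariances and standard Gaussian vectors refer to this inner product. The ordinary dot product and its norm are written $y\cdot y'$ and $|y|$.

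\section{Problem Formulation}

A dataset $x\in\X^n$ consists of $n$ records from a finite universe $\X$, and we identify it with its counting measure. The size $n$ is public. A \emph{workload} of $k$ count queries is a non-constant map $a:\X\to\{0,1\}^k$, and the vector of true counts is $x(a)$. The released vector $Y\in\mathbb R^k$ may be required to have the following properties.
\begin{enumerate}
\item[\textbf{P1.}] Non-negativity: $Y_i\ge0$ for all $i$.
\item[\textbf{P2.}] Additivity: $Y=\hat x(a)$ for a signed measure $\hat x$ on $\X$ of total mass $n$.
\item[\textbf{P3.}] Microdata: $Y=\hat x(a)$ for a non-negative measure $\hat x$ on $\X$ of total mass $n$.
\end{enumerate}
Property P3 implies the other two. Under P3 we regard $\hat x$ as the output, since it can be chosen as a function of $Y$. Allowing fractional weights only strengthens our lower bounds. The microdata mechanisms in our upper bounds output ordinary datasets.

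\subsection{Incorporating $(\eps,\delta)$-DP Conditions}

\begin{definition}
A mechanism $\mathcal M$ on $\X^n$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(x)\in S]\le e^\eps\Pr[\mathcal M(x')\in S]+\delta$ for every event $S$, whenever $x$ and $x'$ differ in one record. With the infima taken over $(\eps,\delta)$-DP mechanisms that satisfy P3, the optimal bias and the optimal error are
\[
B^*(n)\doteq\inf\max_{x\in\X^n}\|\E Y-x(a)\|,\qquad
E^*(n)\doteq\inf\max_{x\in\X^n}\E\|Y-x(a)\|.
\]
Their maxima over $n\le N$ are denoted $B^*_{\le N}$ and $E^*_{\le N}$.
\end{definition}

By Jensen's inequality, $B^*(n)\le E^*(n)$. Unless stated otherwise, $0<\eps\le1$. We first note that P1 and P2 are each compatible with zero bias.

\begin{proposition}\label{prop:relax}
For $\delta>0$, some $(\eps,\delta)$-DP mechanism satisfies P2 and $\E Y=x(a)$. If $m$ is a positive integer with $1+1/m\le e^\eps$, some $(\eps,0)$-DP mechanism satisfies P1 and $\E Y_i=\max\{x(a_i),m\}$ for all $i$.
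\end{proposition}
\begin{proof}
For the first claim, add Gaussian noise within the span of the differences $a(u)-a(u')$. For the second, let $T=2k\max\{n,m\}$. Output $T$ times the $i$th coordinate vector with probability $\max\{x(a_i),m\}/T$, and output $0$ with the remaining probability, which is at least $1/2$. Changing one record multiplies each probability by at most $1+1/m$.
\end{proof}

Thus for $\eps\ge\ln2$, all positive counts can be released without bias under P1. The variance of this mechanism is large, but $B^*$ does not charge for variance either. Indeed, $B^*$ is a property of mechanisms that output one record.

\begin{proposition}\label{prop:one}
$B^*(n)$ is the minimum of $\max_x\|nP_x(a)-x(a)\|$ over all $(\eps,\delta)$-DP mechanisms that output a single record $U\in\X$, where $P_x$ is the law of $U$ on input $x$.
\end{proposition}
\begin{proof}
Given a mechanism satisfying P3, draw $U$ from $\hat x/n$. This is post-processing, and $nP_x=\E\hat x$. Conversely, given $U$, output $n$ copies of it. The minimum exists by compactness.
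\end{proof}

We call $\mu_x\doteq\E\hat x=nP_x$ the \emph{mean measure}. If $x$ and $x'$ differ in at most $g$ records, group privacy gives
\begin{equation}\label{eq:group}
\mu_x(\phi)\le e^{g\eps}\big(\mu_{x'}(\phi)+ng\delta\big)\qquad\text{for all }\phi:\X\to[0,1].
\end{equation}

\begin{remark}
The exact total in P3 is not essential. Suppose $\hat x$ is non-negative, its mass never exceeds $T$, and its expected mass is within $b\le n/2$ of $n$. Then $\mu_x(S)\le e^\eps\mu_{x'}(S)+T\delta$ for neighboring datasets and every $S\subset\X$, including $S=\X$. Hence $P_x=\mu_x/\mu_x(\X)$ is $(2\eps,8T\delta/n)$-DP, and $nP_x(a)$ differs from $\mu_x(a)$ by at most $b$ in each coordinate.
\end{remark}

\section{Solution for Arbitrary Workloads}\label{sec:general}

Throughout this section we assume
\begin{equation}\label{eq:range}
N\ge1/\eps,\qquad \delta\le\frac1{12\min\{N,k/\eps\}},
\end{equation}
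and we put $\kappa\doteq1+\ln|\X|$ and $R\doteq\eps N\kappa$.

For a distribution $\pi$ on $\X$, let $\Sigma_\pi$ be the covariance of $a(z)$ with $z\sim\pi$. For $\tau>0$, define
\[
F(\tau)\doteq\max_\pi\ln\det(I+\Sigma_\pi/\tau).
\]
Fix a maximizer $\pi_\tau$, and let $\bar a_\tau$ and $\Sigma_\tau$ be the corresponding mean and covariance. The quantity that governs both bias and error is
\[
\Lambda\doteq\sup_{\tau>0}\sqrt{\tau D_\tau\min\{D_\tau,R\}},\qquad\text{where}\quad
D_\tau\doteq\tr\big(\Sigma_\tau(\Sigma_\tau+\tau I)^{-1}\big).
\]
Let $\Delta$ be the diameter of $a(\X)$. Then $0<D_\tau\le k$ and $\tau D_\tau\le\tr\Sigma_\tau\le\Delta^2$, so $\Lambda$ is positive and finite. We will use the following regularized form of the Kiefer--Wolfowitz optimality condition \cite{kw}.

\begin{lemma}\label{lem:design}
For every $u\in\X$, we have $\|(\Sigma_\tau+\tau I)^{-1/2}(a(u)-\bar a_\tau)\|^2\le D_\tau$.
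\end{lemma}
\begin{proof}
Let $y=a(u)-\bar a_\tau$. Mixing $\pi_\tau$ with a point mass of weight $t$ at $u$ gives the covariance $(1-t)\Sigma_\tau+t(1-t)\,y\otimes y$. The derivative of the objective at $t=0$ is $\langle y,(\Sigma_\tau+\tau I)^{-1}y\rangle-D_\tau$, and it cannot be positive.
\end{proof}

\subsection{Lower bounds on $B^*$}

The main tool limits how well one private record can correlate with a sample.

\begin{lemma}\label{lem:select}
Let $v$ map $\X$ into the unit ball of a Euclidean space. Let $z_1,\dots,z_r\in\X$ be i.i.d., such that $v(z_l)$ has mean zero and covariance at most $I/D$. If $U\in\X$ is an $(\eps',\delta')$-DP function of $(z_1,\dots,z_r)$, for any $\eps'\ge0$, then
\[
\E\sum_{l=1}^r\langle v(z_l),v(U)\rangle\le2\sqrt{\frac{(1+e^{\eps'}/4)\,r\ln|\X|}{D}}+r\delta'.
\]
\end{lemma}
\begin{proof}
Let $K(z,u)=\langle v(z),v(u)\rangle$. For fixed $u$, the variable $K(z_l,u)$ has mean zero and second moment at most $1/D$. Fix $\theta>0$ and write $K=K_1+K_2$, where $K_1=\min\{K,\theta\}$.

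We have $\E K_1(z_l,u)\le0$ and $K_1^2\le K^2$. Since $e^y\le1+y+y^2$ for $y\le1$, it follows that $\E e^{K_1(z_l,u)/\theta}\le e^{1/(\theta^2D)}$. Therefore
\[
\E\sum_lK_1(z_l,U)\le\theta\ln\sum_{u\in\X}\E e^{\sum_lK_1(z_l,u)/\theta}\le\theta\ln|\X|+\frac r{\theta D}.
\]
Next, $0\le K_2\le\min\{1,K^2/(4\theta)\}$. Let $U'$ be the output when $z_l$ is replaced by an independent copy. Then $U'$ is independent of $z_l$, so privacy gives
\[
\E K_2(z_l,U)\le e^{\eps'}\E K_2(z_l,U')+\delta'\le\frac{e^{\eps'}}{4\theta D}+\delta'.
\]
Sum over $l$, add the two bounds, and optimize over $\theta$.
\end{proof}

Let $g\doteq\lfloor1/\eps\rfloor$. We derive two lower bounds, which cover large and small $D_\tau$ respectively.

\begin{lemma}\label{lem:lb1}
If $r$ is an integer with $1\le r\le\min\{D_\tau,R\}/(144\kappa)$, then $gr\le N$ and $B^*(gr)\ge\frac g2\sqrt{r\tau D_\tau}$.
\end{lemma}
\begin{proof}
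Let $W=(D_\tau(\Sigma_\tau+\tau I))^{-1/2}$ and $v(u)=W(a(u)-\bar a_\tau)$. By Lemma~\ref{lem:design}, $\|v(u)\|\le1$ for \emph{every} $u\in\X$. Under $\pi_\tau$, the vector $v$ has mean zero, covariance at most $I/D_\tau$, and $\E\|v\|^2=1$.

Draw $z_1,\dots,z_r$ independently from $\pi_\tau$, and let $x$ contain $g$ copies of each. Its size $n=gr$ is at most $\min\{N,k/\eps\}$. Let $U$ be the output of an optimal mechanism in Proposition~\ref{prop:one}. As a function of $(z_l)$ it is $(1,eg\delta)$-DP. With $V=\sum_lv(z_l)$, Lemma~\ref{lem:select} and \eqref{eq:range} give
\[
\E\langle V,v(U)\rangle\le3\sqrt{r\kappa/D_\tau}+en\delta\le\tfrac12 .
\]
The bias vector $b=x(a)-nP_x(a)$ satisfies $Wb=gV-nP_x(v)$. Since $\E\|V\|^2=r$, we obtain $\E\langle V,Wb\rangle\ge n/2$. The operator norm of $W$ is at most $(\tau D_\tau)^{-1/2}$, so we also have $\E\langle V,Wb\rangle\le B^*(n)\sqrt{r/(\tau D_\tau)}$. The claim follows.
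\end{proof}

\begin{lemma}\label{lem:lb2}
We have $B^*(g)\ge g\Delta/5$.
\end{lemma}
\begin{proof}
Choose $u_0,u_1$ with $\|a(u_1)-a(u_0)\|=\Delta$, and let $\phi(u)=\langle a(u)-a(u_0),a(u_1)-a(u_0)\rangle/\Delta^2$. Because $\Delta$ is the diameter, $0\le\phi\le1$. Apply \eqref{eq:group} to the datasets made of $g$ copies of $u_1$ and of $u_0$. This gives $g-B^*(g)/\Delta\le e\,B^*(g)/\Delta+g/4$.
\end{proof}

Together, the two lemmas yield the following theorem.

\begin{theorem}\label{thm:lb}
Under \eqref{eq:range}, every workload satisfies $B^*_{\le N}\ge\Lambda/(120\,\eps\sqrt\kappa)$.
\end{theorem}
\begin{proof}
Fix $\tau$, let $\rho=\min\{D_\tau,R\}/(144\kappa)$, and note that $g\ge1/(2\eps)$. If $\rho\ge1$, use Lemma~\ref{lem:lb1} with $r=\lfloor\rho\rfloor\ge\rho/2$. If $\rho<1$, use Lemma~\ref{lem:lb2} and $\Delta^2\ge\tau D_\tau$. In both cases $B^*_{\le N}\ge\sqrt{\rho\tau D_\tau}/(10\eps)$. Now take the supremum over $\tau$.
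\end{proof}

\subsection{Achievability of Lower Bounds}

We use the projection mechanism of \cite{ntz,nik}, and our task is to bound its error by $\Lambda$. We rely on the following duality \cite[Section 2.5]{nt}. For a finite set $K$ in a Euclidean space with unit ball $\mathbb B$,
\begin{equation}\label{eq:dual}
\min\{\sqrt{\tr Q}:\ Q\succeq0,\ \text{a translate of $K$ lies in }Q^{1/2}\mathbb B\}=\max_\pi\tr\big(\operatorname{cov}(\pi)^{1/2}\big),
\end{equation}
where $\pi$ ranges over the distributions on $K$. Put $\tau_0\doteq\Lambda^2/R^2$.

\begin{lemma}\label{lem:spec}
We have $D_{\tau_0}\le R$. For every $\pi$, the eigenvalues $s_1\ge s_2\ge\cdots$ of $\Sigma_\pi^{1/2}$ satisfy $s_i\le4\Lambda/i$ for $i\le\min\{k,2R\}$.
\end{lemma}
\begin{proof}
Let $\tau\ge\tau_0$. If $D_\tau>R$, then $\tau D_\tau R>\Lambda^2$, which is impossible. Hence $D_\tau\le R$, and so $D_\tau\le\Lambda/\sqrt\tau$.

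The function $t\mapsto\ln\det(I+e^{-t}\Sigma_\tau)$ is convex and has slope $-D_\tau$ at $t=\ln\tau$. Thus $F(\tau)\le F(4\tau)+D_\tau\ln4$. Since $F$ vanishes at infinity, iterating gives $F(\tau)\le(4\ln2)\Lambda/\sqrt\tau$.

If $s_i^2\ge\tau_0$, then $i\ln2\le F(s_i^2)\le(4\ln2)\Lambda/s_i$. Otherwise $s_i<\Lambda/R\le2\Lambda/i$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ such that, for every workload and all parameters satisfying \eqref{eq:range} with $\delta>0$,
\[
B^*_{\le N}\ \le\ E^*_{\le N}\ \le\ C\sqrt{\ln|\X|\,\ln(1/\delta)}\,(1+\ln k)\,B^*_{\le N}.
\]
The upper bound is achieved by adding Gaussian noise and outputting the nearest dataset.
\end{theorem}
\begin{proof}
Let $\Pi$ project onto the eigenvectors of $\Sigma_{\tau_0}$ with eigenvalue at least $\tau_0$. Its rank is at most $2D_{\tau_0}\le2R$. By Lemma~\ref{lem:spec} and eigenvalue interlacing, $\tr((\Pi\Sigma_\pi\Pi)^{1/2})\le4\Lambda(1+\ln k)$ for all $\pi$. By \eqref{eq:dual}, a translate of $\Pi a(\X)$ lies in $Q^{1/2}\mathbb B$ for some $Q$ with $\sqrt{\tr Q}\le4\Lambda(1+\ln k)$. By Lemma~\ref{lem:design},
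\[
\|(I-\Pi)(a(u)-\bar a_{\tau_0})\|^2\le2\tau_0R\doteq\varrho^2\qquad\text{for all }u.
\]
So, up to a constant vector, $a(u)=Q^{1/2}\zeta_1(u)+\varrho(I-\Pi)\zeta_2(u)$ with $\zeta_1(u),\zeta_2(u)\in\mathbb B$. The query $x(\zeta_1,\zeta_2)$ has Euclidean sensitivity at most $2\sqrt2$. Applying the Gaussian mechanism \cite{dr} to it yields an $(\eps,\delta)$-DP release of
\[
x(a)+Z_1+Z_2,\qquad Z_1=\sigma Q^{1/2}G_1,\quad Z_2=\sigma\varrho(I-\Pi)G_2,
\]
where $G_1,G_2$ are standard Gaussian vectors and $\sigma=\Theta(\sqrt{\ln(1/\delta)}/\eps)$.

Let $\hat x\in\X^n$ be a dataset whose counts are nearest to this release, and let $y=\hat x(a)-x(a)$. Comparing $\hat x$ with $x$ gives
\[
\|y\|^2\le2\langle y,Z_1+Z_2\rangle\le\tfrac12\|y\|^2+2\|Z_1\|^2+4n\max_u|\langle a(u)-\bar a_{\tau_0},Z_2\rangle|.
\]
The maximum is over $|\X|$ Gaussian variables with standard deviation at most $\sigma\varrho^2$. Hence
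\[
\E\|y\|^2\le4\sigma^2\tr Q+8n\sigma\varrho^2\sqrt{2\kappa}.
\]
For $n\le N$ we have $n\varrho^2\le2\Lambda^2/(\eps\kappa)$. It follows that $E^*_{\le N}=O(\sigma\Lambda(1+\ln k))$, and Theorem~\ref{thm:lb} completes the proof.
\end{proof}

The dependence on the universe in Theorem~\ref{thm:general} is necessary, as one-way tables with many categories show.

\begin{proposition}\label{prop:gap}
Let $\X=\{0,1,\dots,s\}^s$, and let the $k=s^2$ queries count the records with $u_t=j$, for $t,j\in[s]$. For $\eps=1$, $\delta=s^{-3}$ and $N\ge s^2$, we have $B^*_{\le N}=O(\ln^2s)$ and $E^*_{\le N}=\Omega(\sqrt s)$, while $\ln|\X|=s\ln(s+1)$.
\end{proposition}
\begin{proof}
For $n\le\sqrt s$, outputting all-zero records has bias at most $1$. For $n>\sqrt s$, let $\lambda=C(1+s/n)\ln s$ with $C$ a large constant, and let $\phi(y)=\lambda\ln(1+e^{y/\lambda}/s)$. For $y\ge0$,
\[
0\le\phi'(y)\le\min\{1,\phi(y)/\lambda\},\qquad\max\{0,y-\lambda\ln s\}\le\phi(y)\le y+\lambda/s.
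\]
Let $n_{tj}$ denote the true counts. We draw the coordinates of $U$ independently. In coordinate $t$, the value $j\in[s]$ has weight $\phi(n_{tj})$, and the value $0$ has the weight that makes the total $n+2\lambda$. This last weight is at least $\lambda$.

Changing a record changes at most three weights per coordinate, each by at most $1$ and by a factor of at most $e^{2/\lambda}$. The log-likelihood ratio $\ell$ of one coordinate therefore satisfies $|\ell|\le2/\lambda$ and $\E\ell^2=O(1/(\lambda n))$. Also $\E\ell\le\E\ell^2$, because $\E e^{-\ell}=1$. By Bernstein's inequality, the sum over the $s$ coordinates exceeds $1$ with probability at most $s^{-3}$. So $U$ is $(1,\delta)$-DP.

The absolute bias of query $(t,j)$ is at most $\min\{n_{tj},\lambda\ln s\}$ plus terms whose sum over $j$ is at most $3\lambda$. For each $t$, the squared biases therefore sum to at most
\[
2\min\{n\lambda\ln s,\ s\lambda^2\ln^2s\}+18\lambda^2=O(s\ln^4s).
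\]
This proves the bound on $B^*_{\le N}$.

For the error, let $x$ consist of $n=\lfloor s^2/100\rfloor$ independent uniform records $z_l\in[s]^s$, and let $v(u)=a(u)-\E a(z_1)$. Then $|v(u)|^2\le s$, $\E|v(z_l)|^2=s-1$, and $\E(v(z_l)\cdot y)^2\le|y|^2/s$ for every $y$. Suppose a mechanism has error at most $\sqrt{n/s}/4$, that is, $\E|\hat x(v)-x(v)|\le\sqrt{ns}/4$ for every $x$. Then
\[
\E[x(v)\cdot\hat x(v)]\ge n(3s/4-1),\qquad \E|\hat x(v)|\le\tfrac54\sqrt{ns}.
\]
Resampling $z_l$ and using privacy gives $\E[v(z_l)\cdot\hat x(v)]\le\frac54e\sqrt n+\delta ns\le0.4s$ for each $l$. Summing over $l$ contradicts the first inequality when $s$ is large.
\end{proof}

\section{Explicit Solution for Marginal Tables}\label{sec:marginals}

In this section we remove all logarithmic factors, and the maximum over sizes, for marginal tables. Fix $w\ge2$, let $\X=\{0,1\}^d$, and let the workload consist of the $k=2^w\binom dw$ cells of all $w$-way tables. Constants $c,C>0$ depend only on $w$. We assume that $d$ is sufficiently large in terms of $w$, and that
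\begin{equation}\label{eq:range2}
0\le\delta\le\min\{n^{-2},10^{-8}\}.
\end{equation}
We write $B\doteq B^*(n)$ and $L\doteq\min\{d,\ln(1/\delta)\}$.

\subsection{Lower bounds on $B^*$}

The hard dataset consists of many small subpopulations, each marked by an encoded label. Small bias will force most synthetic records to carry a nearly valid label and to resemble the subpopulation with that label. The subpopulations will be too small for such a resemblance to be private.

For a mechanism and a dataset, write $\beta(\phi)\doteq\mu_x(\phi)-x(\phi)$. For a set $T$ of attributes, let $\beta_T$ be the sum of the absolute biases of the cells of the table on $T$. Then $|\beta(\phi)|\le\beta_T$ whenever $|\phi|\le1$ and $\phi$ depends only on $T$. We first show that repeating an attribute gives it more weight in the average bias.

\begin{lemma}\label{lem:copy}
Let $\mathcal I$ be a set of bits with positive integer multiplicities $m_i$, where $\sum_im_i\le d$. There is an $(\eps,\delta)$-DP microdata mechanism for $n$ records in $\{0,1\}^{\mathcal I}$ such that, for every dataset and every $j\in[w]$,
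\begin{equation}\label{eq:copy}
\sum_{T\subset\mathcal I,\ |T|=j}\Big(\prod_{i\in T}m_i\Big)\beta_T^2\le4^wd^jB^2 .
\end{equation}
\end{lemma}
\begin{proof}
Consider an optimal mechanism on $\{0,1\}^d$. By Cauchy--Schwarz, the average of $\beta_{T'}^2$ over the $w$-subsets $T'$ of $[d]$ is at most $4^wB^2$. Since $\beta_{T'}$ is monotone in $T'$, the same holds for $j$-subsets.

Given records in $\{0,1\}^{\mathcal I}$, write $m_i$ copies of each bit $i$, pad with zeros, and run this mechanism. Decode the output by reading an independent uniformly random copy of each bit. The bias of the table on $T$ is the average of the biases of the tables on $\prod_{i\in T}m_i$ sets $T'$. Hence $(\prod_{i\in T}m_i)\beta_T^2$ is at most the sum of $\beta_{T'}^2$ over these sets. Different sets $T$ use different sets $T'$, and \eqref{eq:copy} follows.
\end{proof}

Let $h$ be the largest power of two with $10wh\le d$. Let $M\le h^{w-1}$ be a power of two, to be chosen later, and write $M=2^{b_1+\dots+b_{w-1}}$ with $1\le2^{b_t}\le h$. A \emph{label} is an element $z=(z_1,\dots,z_{w-1})$ of $\mathcal Z\doteq\prod_t\mathbb F_2^{b_t}$. The \emph{level} $j(s)$ of $s\in\mathbb F_2^{b_t}$ is the position of its last non-zero coordinate, with $j(0)=0$. For $s\ne0$, put $s^-\doteq s+e_{j(s)}$, where $e_j$ is the $j$th coordinate vector.

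\begin{definition}[Encoded records]
The set $\mathcal I$ consists of
\begin{itemize}
\item a flag bit, of multiplicity $h$;
\item $h$ payload bits, of multiplicity $1$, read as a sign vector $f(u)\in\{\pm1\}^h$ with $0$ read as $+1$;
\item a code bit $y_{t,s}$ for each $t\in[w-1]$ and $s\in\mathbb F_2^{b_t}$, and a carry bit $y'_{t,s}$ whenever $s$ has at least two ones. At level $j$, these bits have multiplicity $m_{t,j}\doteq\lceil h\,2^{-b_t/3-2j/3}\rceil$.
\end{itemize}
The \emph{valid} record with label $z$ and payload $f$ has flag $1$, code bits $y_{t,s}=s\cdot z_t \bmod 2$, and carry bits $y'_{t,s}=y_{t,s^-}\,y_{t,e_{j(s)}}$. The \emph{blank} record is all zeros.
\end{definition}

The multiplicity $m_{t,j}$ is non-increasing in $j$ and is at least $h2^{-b_t}$. For each $t$ there are at most $2^j$ bits of level $j$, so the total multiplicity for that $t$ is at most $2h\sum_{j\le b_t}2^{(j-b_t)/3}\le10h$. Thus Lemma~\ref{lem:copy} applies, and we work with its mechanism from now on.

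A synthetic record $u$ need not be valid. We define its label $z(u)$ by reading the bits $y_{t,e_j}$. Its \emph{repair} $u^\circ$ is the valid record with label $z(u)$ and payload $f(u)$ if $u$ has flag $1$, and is the blank record otherwise. The payload bits form one \emph{block}, and the code bits for each $t$ form another. Let $\eta(u)$ be the sum, over these $w$ blocks, of the fraction of bits of the block in which $u$ and $u^\circ$ differ. Either $\eta(u)=0$ or $\eta(u)\ge1/h$.

Finally, split $\mu_x=\nu_x+\nu^0_x$ into its parts with flag $1$ and flag $0$, and define the $w$-way parities
\[
\psi_{s,i}(u)\doteq f_i(u)\prod_{t=1}^{w-1}(-1)^{y_{t,s_t}},\qquad s\in\mathcal Z,\ i\in[h].
\]

\begin{lemma}\label{lem:checks}
If $x$ consists of $n'$ valid records and $n-n'$ blank records, then
\[
\sum_{s,i}\beta(\psi_{s,i})^2\le CMhB^2,\quad|\nu_x(1)-n'|\le CB,\quad\nu^0_x(\eta)\le CB,\quad\nu_x(\eta)\le C\sqrt M\,B.
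\]
\end{lemma}
\begin{proof}
The parities depend on distinct $w$-sets, each with product of multiplicities at least $h^{w-1}/M$. So the first bound follows from \eqref{eq:copy}. The second is \eqref{eq:copy} applied to the flag.

For the third, note that no true record has flag $0$ and another bit equal to $1$. The $\nu^0_x$-mass of the records with bit $i$ equal to $1$ is therefore at most $\beta_{\{i,\mathrm{flag}\}}$. In a block of $2^b$ bits, each bit has multiplicity at least $h2^{-b}$. By \eqref{eq:copy}, the average of $\beta_{\{i,\mathrm{flag}\}}^2$ over the block is at most $4^wd^2B^2/h^2\le CB^2$.

For the last bound, define for each $s$ with at least two ones the quadratic polynomial
\[
G_{t,s}\doteq\big(y_{t,s^-}+y_{t,e_{j(s)}}-y_{t,s}-2y'_{t,s}\big)^2 .
\]
It vanishes on valid and blank records, and it is at least $1$ unless $y_{t,s}=y_{t,s^-}+y_{t,e_{j(s)}} \bmod 2$. Suppose $u$ has flag $1$ and $s\ne0$. By induction, the bit $y_{t,s}$ agrees with that of $u^\circ$ unless one of these polynomials is non-zero along the chain $s,s^-,(s^-)^-,\dots$. An index of level $j\ge1$ lies on a fraction $2^{-j}$ of the chains. Hence, on records with flag $1$,
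\[
\eta\le\sum_t\sum_{j=0}^{b_t}\Phi_{t,j},\qquad\text{where }\ \Phi_{t,0}\doteq y_{t,0},\quad\Phi_{t,j}\doteq2^{-j}\sum_{s\ne e_j:\ j(s)=j}G_{t,s}\quad(j\ge1).
\]
Each $\Phi_{t,j}$ is non-negative and vanishes on the true records. Thus $\nu_x(\eta)\le\sum_{t,j}\beta(\Phi_{t,j})$.

Expand $\Phi_{t,j}$ as a multilinear polynomial. All its variables have multiplicity at least $m_{t,j}$, and its linear coefficients have absolute sum at most $C$. Any two of the four bits in $G_{t,s}$ determine $s$, so its quadratic coefficients have Euclidean norm at most $C2^{-j/2}$. By \eqref{eq:copy} and Cauchy--Schwarz,
\[
\beta(\Phi_{t,j})\le CB\Big(\sqrt{\frac d{m_{t,j}}}+\frac{2^{-j/2}d}{m_{t,j}}\Big)\le CB\big(2^{b_t/6+j/3}+2^{b_t/3+j/6}\big).
\]
The sum over $j\le b_t$ is at most $CB\,2^{b_t/2}\le CB\sqrt M$.
\end{proof}

We now specify the random dataset. Let $g,r$ be positive integers with $n'\doteq Mgr\le n$. For each label $z$, draw $p_z$ uniformly from $[-1,1]^h$, independently across labels. Given $p$, draw $\xi_{z,1},\dots,\xi_{z,r}\in\{\pm1\}^h$ with mean $p_z$, all coordinates being independent. The dataset $x$ contains $g$ copies of the valid record with label $z$ and payload $\xi_{z,l}$, for every $z$ and $l\in[r]$, together with $n-n'$ blank records. The resemblance of the synthetic records to their subpopulations is measured by
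\[
A\doteq\E\sum_u\nu_x(u)\;p_{z(u)}\cdot f(u).
\]
The next two lemmas bound $A$ from opposite sides.

\begin{lemma}\label{lem:corr}
There is $\gamma>0$, depending only on $w$, with the following property. Suppose that $B\le\gamma n'/\sqrt M$, and that $M=h^{w-1}$ or $n\le2n'$. Then $\nu_x(1)\le2n'$ for every realization of $x$, and $A\ge n'h/4$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:checks}. For the second, define
\[
\hat p_{s,i}\doteq\frac1M\sum_z(-1)^{s\cdot z}p_{z,i},\qquad S(u)\doteq\sum_{s,i}\hat p_{s,i}\,\psi_{s,i}(u).
\]
By Fourier inversion, $S=p_z\cdot f$ on the valid record with label $z$ and payload $f$. On the blank record, $S$ equals $S_0\doteq\sum_ip_{0,i}$, which has mean zero and absolute value at most $h$. Thus $\E\,x(S)=n'h/3$. Parseval's identity gives $\sum_{s,i}\hat p_{s,i}^2\le h$, so Lemma~\ref{lem:checks} yields $|\beta(S)|\le Ch\sqrt MB$. Hence
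\begin{equation}\label{eq:S}
\E\,\mu_x(S)\ge(1/3-C\gamma)\,n'h .
\end{equation}

We next show that repairing the records changes this quantity only slightly. For fixed $u$, the difference $S(u)-S(u^\circ)$ is a linear form in $p$. By Parseval's identity, its squared coefficients sum to
\[
\frac1M\sum_{s,i}\big(\psi_{s,i}(u)-\psi_{s,i}(u^\circ)\big)^2\le4h\,\eta(u).
\]
The entries of $p$ are independent, centered and bounded by $1$, and there are at most $2^d$ records. By the sub-Gaussian maximal inequality, there is a random variable $\Xi\ge0$ with $\E\Xi\le2\sqrt d$ such that
\[
|S(u)-S(u^\circ)|\le2\,\Xi\sqrt{h\,\eta(u)}\qquad\text{for all }u.
\]
By Lemma~\ref{lem:checks} and Cauchy--Schwarz, $\nu_x(\sqrt\eta)\le\sqrt{2n'\nu_x(\eta)}\le C\sqrt\gamma\,n'$. For the records with flag $0$ there are two cases. If $M=h^{w-1}$, then $M\ge h$, and $\sqrt\eta\le\sqrt h\,\eta$ gives $\nu_x^0(\sqrt\eta)\le C\sqrt hB\le C\gamma n'$. If $n\le2n'$, then $\nu^0_x(\sqrt\eta)\le\sqrt{2n'\nu_x^0(\eta)}\le C\sqrt\gamma\,n'$. These bounds hold for every realization of $x$. Since $d\le20wh$,
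\begin{equation}\label{eq:repair}
\E\sum_u\mu_x(u)\,|S(u)-S(u^\circ)|\le C\sqrt\gamma\,n'h.
\end{equation}

Finally, $\E\sum_u\mu_x(u)S(u^\circ)=A+\E[\nu_x^0(1)S_0]$. The mass $\nu_x^0(1)$ is within $CB$ of the constant $n-n'$, so the last term is at most $C\gamma n'h$. Together with \eqref{eq:S} and \eqref{eq:repair}, this gives $A\ge(1/3-C\sqrt\gamma)n'h$, which is at least $n'h/4$ for small $\gamma$.
\end{proof}

For the opposite bound, set
\[
L_0\doteq\min\Big\{\ln\frac1\delta,\ \frac h{800(w+1)}\Big\},\quad\theta\doteq\sqrt{2(w+1)hL_0},\quad g_0\doteq\Big\lfloor\frac{L_0}{4\eps}\Big\rfloor,\quad r_0\doteq\Big\lfloor\frac h{20\theta}\Big\rfloor .
\]
For large $d$ we have $L_0\ge18$. Moreover $g_0,r_0\ge1$ and $g_0r_0\ge c\sqrt{dL}/\eps$.

\begin{lemma}\label{lem:trace}
If $g\le g_0$, $r\le r_0$, and $\nu_x(1)\le2n'$ for every realization of $x$, then $A\le n'h/10$.
\end{lemma}
\begin{proof}
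We recall the fingerprinting identity (see \cite{dssuv}). Let $q$ be uniform on $[-1,1]$, let $\xi_1,\dots,\xi_r$ be independent signs with mean $q$, and let $H$ be a function of these signs. Then
\[
\E\Big[H\sum_l(\xi_l-q)\Big]=\E\Big[(1-q^2)\frac d{dq}\E[H\mid q]\Big]=2\,\E[qH],
\]
where the second step is an integration by parts. Apply this identity with $q=p_{z,i}$ and $H=\sum_{u:z(u)=z}\nu_x(u)f_i(u)$, conditioning on the other labels and coordinates. Summing over $z$ and $i$ gives
\[
2A=\sum_{z,l}\E\sum_{u:\,z(u)=z}\nu_x(u)\;f(u)\cdot(\xi_{z,l}-p_z)\le2n'r\theta+2h\sum_{z,l}\E\,\nu_x(\mathcal F_{z,l}),
\]
where $\mathcal F_{z,l}=\{u:f(u)\cdot(\xi_{z,l}-p_z)>\theta\}$.

Let $x'$ be obtained by resampling $\xi_{z,l}$ given $p$. It differs from $x$ in at most $g$ records and is independent of $\xi_{z,l}$ given $p$. By \eqref{eq:group} and Hoeffding's inequality,
\[
\E\,\nu_x(\mathcal F_{z,l})\le e^{L_0/4}\big(2n'e^{-\theta^2/(2h)}+ng\delta\big).
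\]
By \eqref{eq:range2} and because $d$ is large, $Mr\le\min\{n,h^w\}\le e^{wL_0}$. Also $n\delta e^{L_0/4}\le\delta^{1/4}$. Summing over the $Mr$ pairs $(z,l)$, we conclude that
\[
2A\le n'h\big(\tfrac1{10}+4e^{-3L_0/4}+2\delta^{1/4}\big)\le n'h/5.\qedhere
\]
\end{proof}

Lemmas~\ref{lem:corr} and \ref{lem:trace} give a lower bound at every dataset size.

\begin{theorem}\label{thm:mlb}
For $w$-way marginal tables with $w\ge2$, under \eqref{eq:range2},
\[
B^*(n)\ge c\,\min\Big\{n,\ \Big(\frac{n\sqrt{dL}}\eps\Big)^{1/2},\ \frac{\sqrt{d^wL}}\eps\Big\}.
\]
\end{theorem}
\begin{proof}
Take $g=\min\{g_0,n\}$ and $r=\min\{r_0,\lfloor n/g\rfloor\}$, so that $gr\ge\min\{g_0r_0,n/2\}$. Let $M$ be the largest power of two not exceeding $\min\{h^{w-1},n/(gr)\}$. Then $n'\le n$, and either $M=h^{w-1}$ or $n\le2n'$. If $B\le\gamma n'/\sqrt M$, the two lemmas contradict each other. Therefore
\[
B>\gamma\,gr\sqrt M\ge c\,\min\big\{gr\,h^{(w-1)/2},\ \sqrt{n\,gr}\big\},
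\]
and substituting the lower bound on $gr$ gives the claim.
\end{proof}

\subsection{Achievability of Lower Bounds}

Ghazi, Kumar and Manurangsi \cite{gkm} (see also \cite{dk}) proved that, for $\eps\le1$ and $0<\delta\le1/2$, any $k$ queries of sensitivity one admit $(\eps,\delta)$-DP answers whose expected maximum error is $O(\sqrt{k\ln(1/\delta)}/\eps)$. This matches Theorem~\ref{thm:mlb}.

\begin{theorem}\label{thm:marginals}
Fix $w\ge2$ and let $d$ be sufficiently large. If $\eps\le1$, $e^{-d}\le\delta\le n^{-2}$ and $n\ge d^{w-1/2}\sqrt{\ln(1/\delta)}/\eps$, then the $k$ cells of the $w$-way marginal tables satisfy
\[
c\,\frac{\sqrt{k\ln(1/\delta)}}\eps\ \le\ B^*(n)\ \le\ E^*(n)\ \le\ C\,\frac{\sqrt{k\ln(1/\delta)}}\eps .
\]
The same bounds hold when bias and error are measured in the maximum norm.
\end{theorem}
\begin{proof}
The hypotheses imply \eqref{eq:range2} and $L=\ln(1/\delta)$, and they make the third term in Theorem~\ref{thm:mlb} the smallest. Since $k=\Theta(d^w)$, this is the lower bound. For the upper bound, run the mechanism of \cite{gkm} and output a dataset in $\X^n$ whose counts are nearest to its answers in the maximum norm. The true dataset is a candidate, so the maximum error at most doubles. As $\|\cdot\|$ is at most the maximum norm, both bounds hold in both norms.
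\end{proof}

\begin{remark}
For smaller $n$, Theorem~\ref{thm:mlb} is within a factor $O(\sqrt{\ln d})$ of the error guarantee of private multiplicative weights \cite{hr,vadhan}. For pure DP, it gives $B^*(n)\ge c\,d^{(w+1)/2}/\eps$ for every $n\ge d^w/\eps$.
\end{remark}

\section{Numerical Results}

For a single query, the mechanism of \cite{sac} needs no data-dependent correction once the count exceeds the noise range. One might therefore expect the bias of microdata to be confined to datasets with small published counts, and the datasets of Section~\ref{sec:marginals} do have empty cells. Lemma~\ref{lem:select} shows, with explicit constants, that bias also occurs when the cells are well populated.

Let $x$ consist of $n$ independent uniform records in $\{0,1\}^d$, so that each $w$-way cell has expected count $n2^{-w}$. Let $v(u)$ be the vector of the $\binom dw$ parities of order $w$, with values $\pm1$ and the root-mean-square norm. Then $x(v)$ lists the highest-order interactions of the tables. Lemma~\ref{lem:select} applies with $D=\binom dw$, and it gives, for every $(\eps,\delta)$-DP microdata mechanism and every $\eps\ge0$,
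\begin{equation}\label{eq:slope}
\frac{\E\langle x(v),\hat x(v)\rangle}{\E\|x(v)\|^2}\le2\sqrt{\frac{(1+e^\eps/4)\,nd\ln2}{\binom dw}}+n\delta .
\end{equation}
The left side is the slope of the regression of the released interactions on the true ones. It would equal $1$ for an unbiased mechanism. Table~\ref{tab} evaluates the right side. For example, with $w=5$, $n=10^4$ and $\eps=1$, a typical cell contains about $312$ people, yet the slope is at most $0.25$.

\begin{table}[h]
\centering
\caption{The bound \eqref{eq:slope} for $d=100$ and $\delta=10^{-10}$, rounded up. A dash marks a value above $1$.}\label{tab}
\begin{tabular}{cccc}
\hline
$w$ & $n$ & $\eps=1$ & $\eps=4$\\\hline
3 & $10^2$ & 0.54 & --\\
4 & $10^3$ & 0.35 & --\\
5 & $10^3$ & 0.08 & 0.24\\
5 & $10^4$ & 0.25 & 0.74\\
6 & $10^5$ & 0.20 & 0.59\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

We determined the smallest bias of differentially private microdata, up to constants for marginal tables on large datasets and up to logarithmic factors for arbitrary count queries. In both cases it has the order of the smallest total error. Within these factors, no redesign of the mechanism and no increase in variance improves on the worst-case bias of adding noise and fitting a dataset. A curator who needs unbiased tables for all datasets must therefore publish something other than tabulated microdata, such as the noisy measurements themselves.

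Two questions remain. First, Theorem~\ref{thm:general} says little about workloads whose optimal error is itself polylogarithmic, such as a single geographic hierarchy, and the exact bias for these is of practical interest. Second, our bounds concern worst-case or random datasets. It would be useful to have a criterion that tells, from a given dataset, whether the bias can be made small in its neighborhood.

\end{document}
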